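# Optimal Output Consensus of Uncertain Nonlinear Systems on Weight-Unbalanced Directed Networks without a Polynomial Steady-State Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed optimal output consensus on a strongly connected, possibly weight-unbalanced directed network, for strongly convex local costs with Lipschitz gradients. Each agent is a chain of integrators whose last equation contains a drift and a positive input gain. Both are known $C^\infty$ functions of the state, of unknown parameters, and of a disturbance generated by an unknown neutrally stable linear exosystem of known dimension. Zhang, Liu and Ji solved the second-order case when the steady-state input is a polynomial in the disturbance. We remove this hypothesis and impose no immersion, analyticity or excitation condition in its place. For agents of any order, we construct a finite-dimensional, time-invariant, $C^\infty$ dynamic state feedback with a prescribed initial state. For all parameters and all initial states of the agents and the exosystem, the closed loop is bounded and the outputs approach the optimum faster than every power of $1/t$. No faster rate can be guaranteed over this class by locally Lipschitz time-invariant controllers with bounded trajectories. The result is an existence theorem, and robustness to noise is not claimed.

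## I. Introduction

In distributed optimization, networked agents seek the minimizer of a sum of private cost functions. Continuous-time algorithms are available for balanced digraphs [2] and for unbalanced ones [3], [4]. When the decision variables are outputs of physical systems, the task becomes the optimal output consensus (OOC) problem. It has been studied for nonlinear agents with disturbances [5] and with static and dynamic uncertainties [6].

The closest work is that of Zhang, Liu and Ji [1]. They solve the OOC problem globally for second-order uncertain nonlinear agents on unbalanced digraphs, with an uncertain exosystem and no known bound on the uncertainty. Their main theorem [1, Theorem 2] requires the steady-state input to be a polynomial in the exosystem state [1, Assumption 4]. The semiglobal output feedback extension [7] keeps this hypothesis. It ensures that the input has finitely many harmonics, and it fails already for a pendulum on a rocking base.

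The same obstacle is well known in output regulation for a single plant, where internal models for unknown exosystems remain an active subject [8]. Byrnes and Isidori [9] relax the polynomial hypothesis to an immersion condition: the steady-state input must solve a locally Lipschitz differential equation of finite order. Marconi, Praly and Isidori [10] remove immersion for very general plants and exosystems, but their result is semiglobal and their regulator is only guaranteed to be continuous. Other designs accept a residual error [11], [12], use an infinite-dimensional internal model [13], or obtain asymptotic tracking through an unbounded function of time in the feedback law [14]. Bin, Astolfi and Marconi [15] show that, in general, no smooth finite-dimensional regulator stays exact under unstructured $C^0$ perturbations.

These results leave open the case posed in [1]: parametric uncertainty, a smooth time-invariant controller of finite dimension, bounded trajectories and exact convergence. To our knowledge, its solvability for all smooth nonlinearities was not known even for one agent with parameters in a known compact set. The contributions of this paper are as follows.

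1) For $C^\infty$ dynamics, the polynomial hypothesis of [1] is removed (Theorem 2). In contrast to [9], no immersion is needed. In contrast to [10], the controller is $C^\infty$ and needs no bound on the parameters, frequencies or plant states. The agents may have any order and state-dependent input gains.

2) The error is $O(t^{-q})$ for every $q$, with no arithmetic condition on the frequencies. No rate is given for the outputs in [1].

3) This rate is optimal for the class (Theorem 3). In particular, exponential convergence is impossible in general.

The price is a large controller that uses the form of the nonlinearities and starts from a prescribed state. The optimization layer, including the choice of its gains, is taken from [1].

Section II collects preliminaries and Section III states the problem. Section IV contains the design and the theorems, Section V gives two examples, and Section VI concludes.

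*Notations:* Smooth means $C^\infty$. The vector $\mathbf e_l$ is the $l$-th unit vector, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i=\sqrt{-1}$. The initial time is labelled $t=1$. A function *decays rapidly* if it is $O(t^{-q})$ for every $q$. Positive constants $C,c$ may change from line to line. We write $F_1\lesssim F_2$ if $F_1\le Ct^CF_2$. For sequences indexed by the times $t_j$ or $T_k$ below, $t$ stands for that time.

## II. Preliminaries

### A. Graph Theory

A weighted digraph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ij}>0$ exactly when agent $i$ hears agent $j\ne i$. The set $\bar{\mathcal N}_i$ consists of $i$ and the agents it hears. The digraph is strongly connected if directed paths join all ordered pairs of nodes.

### B. Convex Analysis

A differentiable function $c_i:\mathbb R\to\mathbb R$ is strongly convex if $(s-s')(\nabla c_i(s)-\nabla c_i(s'))\ge\varpi(s-s')^2$ for some $\varpi>0$ and all $s,s'$. A sum of such functions has a unique minimizer.

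### C. Time-Invariant Realization

Put $\theta=t^{-1/6}$, $\tau=t^{2/3}$ and $\Theta=e^{\mathrm i\pi\tau}$. Call a smooth function $F(t,z)$ on $[1,\infty)\times\mathbb R^m$ *negligible* if it vanishes for $t$ near $1$, and $F$ and all its partial derivatives decay rapidly, uniformly for $z$ in compact sets.

**Lemma 1.** *The bounded signals $\theta,\Theta$ solve*
$$\dot\theta=-\tfrac16\theta^7,\qquad \dot\Theta=\tfrac{2\pi\mathrm i}{3}\theta^2\Theta,\qquad \theta(1)=1,\quad\Theta(1)=-1 .$$
*Every smooth $2$-periodic function of $\tau$ is a smooth function of $\Theta\in\mathbb R^2$. Every negligible $F(t,z)$ equals $\tilde F(\theta,z)$ for some $\tilde F$ that is smooth on $\mathbb R\times\mathbb R^m$.*

*Proof.* The equations follow by differentiation, and a smooth function on the circle extends to the plane. Set $\tilde F(\theta,z)=F(\theta^{-6},z)$ for $0<\theta<1$, and $\tilde F=0$ elsewhere. On $0<\theta<1$, each derivative of $\tilde F$ is a finite sum of derivatives of $F$ times powers of $1/\theta$. It is therefore $O(\theta^q)$ for every $q$, locally uniformly in $z$. Hence $\tilde F$ is smooth across $\theta=0$. ∎

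## III. Problem Formulation

Consider $N$ agents of orders $n_i\ge1$,
$$\dot x_{il}=x_{i(l+1)}\ \ (l<n_i),\qquad \dot x_{in_i}=f_i(x_i,v,w)+b_i(x_i,v,w)u_i,\qquad y_i=x_{i1}. \tag{1}$$
Agent $i$ measures $x_i\in\mathbb R^{n_i}$ and knows the smooth functions $f_i$ and $b_i>0$. The constant $w\in\mathbb R^{n_w}$ is unknown. The unmeasured disturbance $v\in\mathbb R^{n_v}$ obeys
$$\dot v=Sv \tag{2}$$
with an unknown matrix $S$.

**Remark 1.** The model of [1] has $n_i=2$ and gains $b_i(w)$ that need only be positive at the admissible values of $w$. It is brought to the form (1) by writing $b_i=\exp(w_i')$ with an extra unknown parameter $w_i'$.

Agent $i$ has a private cost $c_i$, and $s^\star$ denotes the minimizer of $\sum_ic_i$. We seek controllers
$$u_i=\mathcal K_{i1}(x_i,\upsilon_i),\qquad \dot\upsilon_i=\mathcal K_{i2}\big(\nabla c_i(y_i^r),x_i,\upsilon_j,\ j\in\bar{\mathcal N}_i\big), \tag{3}$$
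where $\upsilon_i$ is finite-dimensional, $y_i^r$ is one of its components, and $\mathcal K_{i1},\mathcal K_{i2}$ are smooth on an open domain. A closed-loop solution is called *bounded* if it exists for all $t\ge1$ and stays in a compact subset of the domain. Thus gains that diverge along the solution are excluded.

**Problem 1.** Find controllers (3) and their initial states such that, for all $w$, all admissible $S$, and all $v(1)$ and $x_i(1)$, the closed-loop solution is bounded and $y_i(t)\to s^\star$ for every $i$.

We use the first three assumptions of [1].

**Assumption 1.** Each $c_i$ is continuously differentiable and strongly convex, and has a globally Lipschitz gradient.

**Assumption 2.** $\mathcal G$ is strongly connected.

**Assumption 3.** The admissible matrices $S$ are those that are diagonalizable over $\mathbb C$ with spectrum on the imaginary axis.

**Remark 2.** The steady-state input of agent $i$ is $u_i^\star=-(f_i/b_i)(s^\star\mathbf e_1,v,w)$. The fourth assumption of [1] requires it to be a polynomial in $v$. Here it can be any smooth function.

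## IV. Main Results

We keep the two-layer architecture of [1]. A coordinator generates references that converge to $s^\star$, and a local controller makes each agent follow its reference. The new work lies in the second layer.

### A. Distributed Optimal Coordinator Design

The coordinator of [1], which builds on [2], [3], is
$$\begin{aligned}
\dot y_i^r&=-\frac{\nabla c_i(y_i^r)}{\xi_i^i}-\beta_1\sum_ja_{ij}(y_i^r-y_j^r)-\beta_2z_i,\\
\dot z_i&=\beta_1\sum_ja_{ij}(y_i^r-y_j^r),\qquad \dot\xi_i=-\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}\tag{4}$$
Here $z_i(1)=0$, $\xi_i(1)=\mathbf e_i\in\mathbb R^N$, and $\xi_i^i$ is the $i$-th entry of $\xi_i$.

**Theorem 1** ([1, Theorem 1, Section IV-A and Appendix A]). *Under Assumptions 1 and 2, there are $\beta_1,\beta_2>0$, depending on the graph and on the convexity and Lipschitz constants, with the following property. For all $y_i^r(1)$, the solution of (4) is bounded, each $\xi_i^i$ is bounded away from zero, and each $y_i^r$ converges exponentially to $s^\star$.*

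The task left to each agent is the following. We drop the index $i$.

**Problem 2.** For one agent (1), find a finite-dimensional time-invariant controller with inputs $(x,r)$, smooth on a whole Euclidean space, and an initial state for it, with the following property. Let $w$, $v(1)$, $x(1)$, an admissible $S$ and $s\in\mathbb R$ be arbitrary. Let $r$ be any $C^1$ signal for which $\varsigma=|r-s|+|\dot r|$ decays exponentially. Then the solution is bounded and $\|x-s\mathbf e_1\|$ decays rapidly.

**Lemma 2.** *Under Assumptions 1–3, solutions of Problem 2, combined with (4) and the filters $\dot r_i=y_i^r-r_i$, solve Problem 1. Moreover, $\|x_i-s^\star\mathbf e_1\|$ decays rapidly.*

*Proof.* The coordinator and the filters do not depend on the agents' states. By Theorem 1, $|r_i-s^\star|+|\dot r_i|$ decays exponentially, so each $r_i$ is allowed in Problem 2. ∎

### B. Reference-Tracking Controller Design

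The controller compresses its past measurements into finitely many numbers. It decodes them into candidate models, which predict the steady-state input over a short horizon. Decoding magnifies errors, so a vanishing probing signal is used to learn the linearization of the plant as well. The error in the data is then quadratic in the prediction error, which outweighs the magnification. The design has four steps.

**Step 1.** All unknowns are collected in one vector. By Assumption 3,
$$v(t)=\operatorname{Re}\sum_{m=1}^{n_v}\zeta_me^{\mathrm i\omega_mt},\qquad \zeta_m\in\mathbb C^{n_v},\quad\omega_m\in\mathbb R .$$
Let $p=(s,w,\omega,\zeta)\in\mathbb R^d$, where $d=1+n_w+n_v+2n_v^2$, and let $p^\star$ be a value that describes the actual data. Let $\Phi_t$ multiply each $\zeta_m$ by $e^{\mathrm i\omega_mt}$ and fix $s,w,\omega$. This flow preserves the norm and has a quadratic vector field.

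For $X\in\mathbb R^{n+1}$ define
$$G(X,p)=\frac{X_{n+1}-f(x,v,w)}{b(x,v,w)},\qquad x=\operatorname{col}(X_1+s,X_2,\dots,X_n),\quad v=\operatorname{Re}\sum_m\zeta_m .$$
The last equation of the agent then reads
$$u=G(X,\Phi_tp^\star),\qquad X=\operatorname{col}(x-s\mathbf e_1,\dot x_n). \tag{5}$$
The function $G$ is affine in $X_{n+1}$ with slope $1/b$. Set
$$H_0(p)=G(0,p),\qquad H_\nabla(p)=\operatorname{col}(H_1,\dots,H_{n+1})=\nabla_XG(0,p),\qquad H=\operatorname{col}(H_0,H_\nabla).$$
Thus $H_0(\Phi_tp^\star)$ is the steady-state input.

**Step 2.** A finite summary of the past is shown to predict $H$. For $j\ge2$ and $k\ge1$ define sampling times $t_j=\sqrt j$ and update times $T_k=k^{3/2}=t_{k^3}$. The *type* $l_j\in\{0,\dots,n+1\}$ of $t_j$ is the residue of $j$ modulo $n+2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

We use a nonincreasing, rapidly decaying function $\varepsilon:[1,\infty)\to(0,1]$ with
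$$\varepsilon(t)\ge e^{-\log^2t},\qquad \varepsilon(t/2)\le t\,\varepsilon(t)\quad(t\ge2), \tag{6}$$
and write $\varepsilon_k=\varepsilon(T_k)$. Three consequences are used throughout:

- Values of $\varepsilon$ at times with bounded ratio are comparable in the sense of $\lesssim$.
- $\exp(-ct^\beta)\lesssim\varepsilon^q$ for all $c,\beta,q>0$.
- A quantity that is $\lesssim\varepsilon^{q+1}$ is at most $\varepsilon^q$ for large $t$.

The probing signal and its jet are
$$a(t)=\sum_{j:\,l_j\ge1}\varepsilon(t_j)^4\frac{(t-t_j)^{l_j-1}}{(l_j-1)!}\,\chi\big(128t_j^2(t-t_j)^2\big),\qquad J=\operatorname{col}(a,\dot a,\dots,a^{(n)}). \tag{7}$$
The terms have disjoint supports. Every derivative of $a$ is $\lesssim\varepsilon^4$ in absolute value, so $a$ is negligible. Also $J(t_j)=\varepsilon(t_j)^4\mathbf e_{l_j}$, with $\mathbf e_0=0$.

Let $\ell=14d+1$. Given vectors $\gamma_j\in[-1,1]^\ell$, define
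$$Y(t,p)=H_0(\Phi_tp)+H_\nabla(\Phi_tp)^{\mathrm T}J(t),\qquad D_k(p)=\sum_{j=2}^{k^3}e^{t_j^{1/3}-\sqrt k}\,Y(t_j,p)\gamma_j . \tag{8}$$

**Lemma 3.** *The function $\varepsilon$ and the vectors $\gamma_j$ can be chosen so that the following holds for every $M$ and all sufficiently large $k$. If $\|p\|,\|p'\|\le M$ and $\|D_k(p)-D_k(p')\|_\infty\le4\varepsilon_k^7$, then $\Delta(t)=H(\Phi_tp)-H(\Phi_tp')$ satisfies*
$$|\Delta_0(t)|+\varepsilon_k^4\|\Delta_\nabla(t)\|\le2k\,\varepsilon_k^6,\qquad T_k\le t\le T_{k+2}. \tag{9}$$

*Proof.* See Appendix A. ∎

Fix such a choice. It depends only on the known function $H$.

**Step 3.** An internal model is built to produce an estimate $\hat H=\operatorname{col}(\hat H_0,\hat H_\nabla)$ of $H(\Phi_tp^\star)$. It consists of a memory, a decoder and two banks of models. Define the errors
$$\bar x=x-\operatorname{col}(r+a,\dot a,\dots,a^{(n-1)}),\qquad E=\operatorname{col}(\bar x,\dot{\bar x}_n),\qquad \vartheta=\sum_{l=1}^n\binom{n-1}{l-1}\bar x_l ,$$
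and let $z=\operatorname{col}(\bar x_1,\dots,\bar x_{n-1})$, which is empty if $n=1$. Then
$$X=J+E+O(\varsigma),\qquad \dot\vartheta=\dot{\bar x}_n+O(\|\bar x\|+\varsigma),\qquad \dot z=M_0z+O(|\vartheta|+\varsigma), \tag{10}$$
where all eigenvalues of $M_0$ equal $-1$.

*Memory.* Rescale one fixed nonnegative smooth bump to obtain pulses $\psi_j,\varphi_k$ of unit integral, for $j,k\ge2$, with
$$\operatorname{supp}\psi_j=\Big[t_j-\frac{\varepsilon(t_j)^8}{4t_j},\,t_j\Big],\qquad \operatorname{supp}\varphi_k=\Big[T_k,\,T_k+\frac1{8T_k}\Big].$$
Since $t_j-t_{j-1}\ge1/(2t_j)$, these intervals have disjoint interiors. Put
$$\hat Y=u-\hat H_\nabla^{\mathrm T}E,\qquad \alpha(t)=e^{-t^{1/3}-t^{1/6}}\sum_je^{t_j^{1/3}}\psi_j(t)\gamma_j ,$$
and let
$$\dot Z=-\big(\tfrac13\theta^4+\tfrac16\theta^5\big)Z+\alpha\hat Y,\qquad Z(1)=0. \tag{11}$$
The unmeasured derivative in $E$ is eliminated in the proof of Theorem 2. Integrating (11) shows that, for all $t\in\operatorname{supp}\varphi_k$,
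$$e^{t^{1/3}+t^{1/6}-\sqrt k}Z(t)=\hat D_k:=\sum_{j=2}^{k^3}e^{t_j^{1/3}-\sqrt k}\Big(\int\psi_j\hat Y\,dt\Big)\gamma_j . \tag{12}$$

*Decoder.* For $m=0,\dots,\ell$, let $\mathcal B_m$ be the family of disjoint open unit cubes with centers in $\mathbb Z^\ell+\frac m{\ell+1}(1,\dots,1)$. These families cover $\mathbb R^\ell$, because each coordinate of a point excludes at most one $m$. Take a smooth partition of unity $\{\eta_B\}$, with $\eta_B$ compactly supported in the cube $B$. Take also smooth functions $\tilde\eta_B$ with values in $[0,1]$, compactly supported in $B$ and equal to $1$ on $\operatorname{supp}\eta_B$. Both families are chosen invariant under integer translations.

For a cube $B$ with center $o_B$, let $p_{k,B}$ be a point of least norm in the compact set
$$\{p:\ \|p\|\le k,\ \|\varepsilon_k^{-7}D_k(p)-o_B\|_\infty\le2\}, \tag{13}$$
or $0$ if this set is empty. With the times $T_k'$ given below, define $F_k(D)=(\lambda_m,p_m)_{m=0}^\ell$ by
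$$\lambda_m=\sum_{B\in\mathcal B_m}\eta_B(\varepsilon_k^{-7}D),\qquad p_m=\sum_{B\in\mathcal B_m}\tilde\eta_B(\varepsilon_k^{-7}D)\,\Phi_{T_k'}p_{k,B}.$$
The derivatives of $F_k$ of order $q\ge0$ are bounded by $C_qk\varepsilon_k^{-7q}$.

*Banks.* A bank is a vector $Q=(A,(\lambda_m,p_m)_{m=0}^\ell)$, where the scalar $A$ is an alarm. Its output is $h(Q)=\sum_m\lambda_mH(p_m)$. Let $\Phi_t$ act on $Q$ through the components $p_m$, and let $\Sigma$ be the vector field of this flow. Choose a smooth nondecreasing unbounded function $R:\mathbb R\to[1,\infty)$ that grows so slowly that
$$\|Q\|+\|h(Q)\|+\|\partial h(Q)\|\le C(1+\kappa)\quad\text{if }\kappa\ge0,\ \|Q\|\le4R(\kappa). \tag{14}$$

Choose smooth $2$-periodic functions $\mu,\nu,\sigma$ as follows on the period $[-\frac14,\frac74]$.

- $\mu$ is nonpositive with integral $-3$ on $[-\frac14,0]$, nonnegative with integral $1$ on $[\frac18,\frac14]$, and zero elsewhere.
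- $\nu$ takes values in $[0,1]$, is supported in $(\frac14,\frac74)$, and equals $1$ on $[\frac13,\frac53]$.
- $\sigma\ge0$ is supported in $(\frac13,\frac53)$, and $\sigma(\tau)+\sigma(\tau-1)=1$.

The $k$-th *service interval* is $\mathcal S_k=\{t:\frac13\le\tau-k\le\frac53\}\subset[T_k,T_{k+2}]$. Define
$$\Lambda_k=\int_{\frac18\le\tau-k\le\frac14}\mu(\tau-k)\,dt,\qquad T_k'=t-\int_{T_k}^t\nu(\tau(t')-k)\,dt'\quad(t\in\mathcal S_k).$$
The second expression does not depend on $t\in\mathcal S_k$. Since $dt=\frac32\sqrt\tau\,d\tau$, we have $\Lambda_k\ge\sqrt k$. For $\iota\in\{0,1\}$ let $Q^\iota(1)=0$ and
$$\dot Q^\iota=\mu(\tau-\iota)Q^\iota+\nu(\tau-\iota)\Sigma(Q^\iota)+\sum_{k\ge2,\ k\equiv\iota\ (\mathrm{mod}\ 2)}e^{-\Lambda_k}\varphi_k(t)L_k, \tag{15}$$
where
$$L_k=\operatorname{col}\Big(1-\chi(V/\varepsilon_k),\ \chi\big(\|F\|^2/R(\kappa)^2\big)F\Big),\qquad F=F_k\big(e^{t^{1/3}+t^{1/6}-\sqrt k}Z\big).$$
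The scalars $V,\kappa$ are defined in Step 4.

Each bank is in turn erased, loaded at the small scale $e^{-\Lambda_k}$, amplified and run. The small scale keeps the vector field smooth although the maps $F_k$ become ever steeper. The outputs of the internal model are
$$\hat H=\sum_\iota\sigma(\tau-\iota)h(Q^\iota),\qquad \hat A=\sum_\iota\sigma(\tau-\iota)\big(1-\chi(2A^\iota)\big)\in[0,1]. \tag{16}$$

**Step 4.** An adaptive stabilizer is added. Choose a smooth odd function $\rho$ with
$$\rho(M)>\max\{|G(X,p)|:\|X\|\le M^2,\ \|p\|\le M\}\qquad(M\ge1).$$
With $V(1)=\kappa(1)=g(1)=0$, set
$$\begin{aligned}
u&=\hat H_0+\hat H_\nabla^{\mathrm T}J-K\vartheta-\rho(\vartheta),\qquad K=e^{\kappa+g},\\
\dot V&=-\theta^2V+\vartheta^2,\qquad \dot\kappa=\theta^2(\hat A+\sin^2\pi\kappa),\qquad \dot g=1-\chi(4\sin^2\pi\kappa).
\end{aligned}\tag{17}$$
Note that $0\le\dot\kappa\le2t^{-1/3}$ and $0\le\dot K\le3K$.

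**Lemma 4.** *Fix data as in Problem 2 and apply (11), (15)–(17). Put $\tilde H=\hat H-H(\Phi_tp^\star)$ and $\Psi=|\tilde H_0|+\|\tilde H_\nabla\|\|J\|+\|J\|^2$. The following hold, with constants that may depend on the data.*

*i) The solution exists on $[1,\infty)$, $x$ is bounded, $\|Q^\iota\|\le4R(\kappa)$, and $\|\hat H\|+\|\dot{\hat H}\|\lesssim1$.*

*ii) For $k\ge2$, $\iota\equiv k\pmod 2$ and $t\in\mathcal S_k$,*
$$Q^\iota(t)=\Phi_{t-T_k'}\Big(\int\varphi_kL_k\,dt'+\tilde Q_k\Big), \tag{18}$$
*where $\|\tilde Q_k\|\lesssim e^{-\sqrt k}$ and the alarm entry of $\tilde Q_k$ is nonnegative.*

*iii) There is $K_0$ such that, whenever $t\ge4$ and $K(t/4)\ge K_0$,*
$$\|\bar x(t)\|\le Ce^{-ct}+CK(t/2)^{-1/2}\sup_{[t/2,t]}\Psi, \tag{19}$$
$$\|E(t)\|\le Ce^{-ct}+C\sup_{[t/4,t]}\Psi . \tag{20}$$

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 2.** *Let $f_i$ and $b_i>0$ be smooth, let Assumptions 1–3 hold, and choose $\beta_1,\beta_2$ as in Theorem 1. Give each agent the coordinator (4), the filter $\dot r_i=y_i^r-r_i$ and the controller (11), (15)–(17), with the stated initial values. This law has a smooth time-invariant realization of the form (3) that solves Problem 1. Along every closed-loop solution,*
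$$\|x_i(t)-s^\star\mathbf e_1\|=O(t^{-q})\qquad\text{for every }q>0\text{ and every }i.$$

*Proof.* By Lemma 2 it suffices to solve Problem 2.

*Part 1: realization.* By (6), a derivative of $\psi_j$ of any fixed order is at most $\exp(O(\log^2t_j))$. The factor $e^{-t^{1/6}}$ therefore makes $\alpha$ negligible.

On compact sets of $(Z,V,\kappa)$, a derivative of $\varphi_kL_k$ of any fixed order in $(t,Z,V,\kappa)$ is at most $\exp(O(k^{1/4}))$. Since $\Lambda_k\ge\sqrt k$, the sum in (15) is negligible too.

On the support of $\sigma(\tau-\iota)$ we have $\dot Q^\iota=\Sigma(Q^\iota)$. Hence $\hat H$ and $\dot{\hat H}$ are smooth functions of $(\theta,\Theta,Q^0,Q^1)$. In place of $Z$, use the state $\bar Z=Z+\alpha\hat H_{n+1}\bar x_n$. It satisfies $\bar Z(1)=0$ and
$$\dot{\bar Z}=-\big(\tfrac13\theta^4+\tfrac16\theta^5\big)\big(\bar Z-\alpha\hat H_{n+1}\bar x_n\big)+\alpha\Big(u-\sum_{l=1}^n\hat H_l\bar x_l\Big)+\big(\dot\alpha\hat H_{n+1}+\alpha\dot{\hat H}_{n+1}\big)\bar x_n . \tag{21}$$
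No derivative of a measurement appears. By Lemma 1 we obtain a smooth time-invariant controller with inputs $(x,r)$ and state $(\theta,\Theta,\bar Z,Q^0,Q^1,V,\kappa,g)$.

*Part 2: $\kappa$ is bounded.* Suppose instead that $\kappa\to\infty$. Then $K\to\infty$ and $R(\kappa)\to\infty$. Lemma 4 gives $\Psi\lesssim1$, and hence $\|E\|\lesssim1$. The constants below may depend on the solution, but not on $j$, $k$ or the time $T$ chosen later.

*(a) Errors in the data.* Let $\delta_j=|\int\psi_j\hat Y\,dt-Y(t_j,p^\star)|$. Since $Y(\cdot,p^\star)$ has a bounded derivative, replacing $Y(t_j,p^\star)$ by $\int\psi_jY(t,p^\star)\,dt$ changes $\delta_j$ by $O(\varepsilon(t_j)^8)$.

By (5), (10) and the affine dependence of $G$ on $X_{n+1}$,
$$\hat Y-Y(t,p^\star)=(b^{-1}-\hat H_{n+1})\dot{\bar x}_n-\sum_{l=1}^n\hat H_l\bar x_l+O(\|\bar x\|+\|J\|^2+\varsigma).$$
The factor $b^{-1}-\hat H_{n+1}$ and its time derivative are $\lesssim1$ in absolute value, and $\int|\dot\psi_j|\,dt\lesssim\varepsilon(t_j)^{-8}$. Integration by parts gives
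$$\delta_j\lesssim\varepsilon(t_j)^8+\varepsilon(t_j)^{-8}\sup_{\operatorname{supp}\psi_j}\|\bar x\|. \tag{22}$$

If $\|E\|\le1$ on $\operatorname{supp}\psi_j$, we may instead expand $G$ at $X=0$. This gives $\hat Y-Y(t,p^\star)=-\tilde H_\nabla^{\mathrm T}E+O(\|E\|^2+\|J\|^2+\varsigma)$, and so
$$\delta_j\lesssim\varepsilon(t_j)^8+\sup_{\operatorname{supp}\psi_j}\big(\|\tilde H_\nabla\|\|E\|+\|E\|^2\big). \tag{23}$$

In (12), the samples with $t_j<T_k/2$ have weights at most $e^{-\sqrt k/5}$. By (22), their errors are $\lesssim\varepsilon_k^{-8}$. There are fewer than $k^3$ samples in all, so
$$\|\hat D_k-D_k(p^\star)\|_\infty\lesssim\varepsilon_k^8+\max_{T_k/2\le t_j\le T_k}\delta_j . \tag{24}$$
Call $k$ *good* if the left side is at most $\varepsilon_k^7$.

*(b) Good data give good predictions.* Let $k$ be large and good, and let $B$ be a cube containing $\varepsilon_k^{-7}\hat D_k$. Then $p^\star$ belongs to the set (13). Hence
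$$\|p_{k,B}\|\le\|p^\star\|,\qquad \|D_k(p_{k,B})-D_k(p^\star)\|_\infty\le4\varepsilon_k^7 .$$
In particular $\|F_k(\hat D_k)\|\le C\le R(\kappa)$ on $\operatorname{supp}\varphi_k$, so the cutoff multiplying $F$ in $L_k$ equals $1$.

On bounded sets, $h\circ\Phi_{t-T_k'}$ has Lipschitz constant $\lesssim1$ for $t\in\mathcal S_k$. By (18), the bank output on $\mathcal S_k$ therefore differs by $\lesssim e^{-\sqrt k}$ from the convex combination
$$\sum_B\eta_B(\varepsilon_k^{-7}\hat D_k)\,H(\Phi_tp_{k,B}).$$
Lemma 3 applies to each term with nonzero weight. Thus, at every large time $t$ that lies only in service intervals with good indices,
$$|\tilde H_0|\lesssim\varepsilon^6,\qquad\|\tilde H_\nabla\|\lesssim\varepsilon^2,\qquad\Psi\lesssim\varepsilon^6 . \tag{25}$$

*(c) High gain produces good data.* For every integer $m\ge0$, $\kappa$ crosses $[m+\frac14,m+\frac34]$ during some interval $[T^-,T]$. On this interval $\dot g=1$, and
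$$\tfrac12\le\int_{T^-}^T2t^{-1/3}dt\le3(T-T^-)T^{-1/3}.$$
So there are arbitrarily large $T$ with $K(T)\ge\exp(T^{1/3}/6)$.

For such $T$ and $t\in[2T,64T]$ we have $K(t/2)^{-1/2}\le\exp(-t^{1/3}/48)$. Then (19) gives $\|\bar x(t)\|\lesssim\varepsilon^{16}$. By (22), the right side of (24) is $\lesssim\varepsilon_k^8$ whenever $6T\le T_k\le64T$. If $T$ is large enough, all these $k$ are good.

*(d) Good data persist.* Let $T_k>64T$, and assume that every $k'<k$ with $T_{k'}\ge6T$ is good. For large $T$, every service interval that meets $[T_k/9,T_k]$ has such an index. So (25) holds on $[T_k/9,T_k]$, and (20) gives $\|E\|\lesssim\varepsilon^6$ on $[4T_k/9,T_k]$.

Now (23) yields $\delta_j\lesssim\varepsilon_k^8$ for $T_k/2\le t_j\le T_k$. By (24), $k$ is good, provided $T$ was chosen large enough. The constants do not accumulate, because only the fixed inequality that defines goodness is passed from one index to the next. By induction, all large $k$ are good.

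*(e) The alarm stops.* By (25) and (20), $|\vartheta|\lesssim\varepsilon^6$ for large $t$. Variation of constants in (17) gives $V\lesssim\varepsilon^{12}$. Thus $V\le\varepsilon_k$ on $\operatorname{supp}\varphi_k$ for large $k$.

By (18), the alarm entry on $\mathcal S_k$ is then at most $\frac12$, so $\hat A=0$ from some time on. From that time $\dot\kappa=\theta^2\sin^2\pi\kappa$, and $\kappa$ cannot cross an integer. This contradicts $\kappa\to\infty$.

*Part 3: convergence.* The bounded nondecreasing signal $\kappa$ has a limit. Since $\int\theta^2dt=\infty$, the limit is an integer, so $g$ is eventually constant. Hence $K$, $Q^0$, $Q^1$, $u$ and $\dot\vartheta$ are bounded.

Suppose that $V\ge2\varepsilon_k$ throughout $\operatorname{supp}\varphi_k$. By (18), the alarm entry is at least $1$ on $\mathcal S_k$. Then $\kappa$ increases on $\mathcal S_k$ by at least
$$\int_{\mathcal S_k}\theta^2\sigma(\tau-k)\,dt=\tfrac32 .$$
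This can happen for only finitely many $k$.

For every other $k$, we have $V(t)<2\varepsilon_k$ at some $t\in[T_k,T_k+1]$. Since $\int_{T_{k-1}}^{T_k+1}\theta^2dt\le\frac52$, it follows that
$$\int_{T_{k-1}}^{T_k}\vartheta^2dt\le2e^{5/2}\varepsilon_k .$$
Because $\vartheta$ and $\dot\vartheta$ are bounded, this implies $\max_{[T_{k-1},T_k]}|\vartheta|^3\le C\varepsilon_k$. So $\vartheta$ decays rapidly. By (10), so do $z$, $\bar x$ and $x-s\mathbf e_1$.

Finally, $V$ and $\bar Z$ obey linear equations with nonnegative damping and integrable inputs, so they are bounded. ∎

**Remark 3.** Several ingredients come from elsewhere. Compression by random linear measurements is the method of [16], [17]. The $\ell+1$ families of cubes are Kolmogorov's covering, as used in [18]. Clocked registers in differential equations appear in [19], and the contradiction argument for an adaptive gain is in the tradition of [20].

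**Remark 4.** The tracking controller has $2(\ell+1)(d+1)+\ell+8$ states, whatever the number of harmonics of $u^\star$. Its vectors $\gamma_j$ come from a probabilistic argument, and it amplifies very small stored quantities. We claim neither Lyapunov stability nor robustness to noise or to errors in its initial state. When the polynomial hypothesis holds, the controller of [1] is far simpler.

We next show that the rate in Theorem 2 cannot be improved, even if the exosystem and its initial state are known.

**Theorem 3.** *Let $\epsilon:[1,\infty)\to(0,\infty)$ be any nonincreasing, rapidly decaying function. There are a smooth function $f:\mathbb R^4\times\mathbb R\to\mathbb R$, an admissible $S$ and a vector $v(1)$ such that the agent*
$$\ddot y=f(v,w)+u,\qquad x=\operatorname{col}(y,\dot y),\qquad x(1)=0,$$
*has the following property. Take any finite-dimensional locally Lipschitz controller $u=\mathcal K_1(x,\upsilon)$, $\dot\upsilon=\mathcal K_2(x,\upsilon)$ and any $\upsilon(1)$. Then for some $w\in[0,1]$, either the solution is not bounded or $\limsup_{t\to\infty}|y(t)|/\epsilon(t)=\infty$.*

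*Proof.* Let $v=(e^{2\pi\mathrm it},e^{2\pi\mathrm i\sqrt2t})$, with phases $(\phi_1,\phi_2)=(t,\sqrt2t)$ modulo $1$. Let $\beta$ be a smooth bump in $(0,1)$ with unit integral. For $j\ge1$, let $\gamma^{(j)}$ be a rescaled smooth bump on $\mathbb R/\mathbb Z$ that equals $1$ at $\sqrt2\cdot4^j$ and is supported within distance $4^{-j-1}$ of that point. Define a smooth function on the torus by
$$B_j=\beta(\phi_1)\,\gamma^{(j)}(\phi_2-\sqrt2\phi_1),\qquad0\le\phi_1<1 .$$

For an integer $m\ge1$ and the integer $m'$ nearest to $\sqrt2m$,
$$|\sqrt2m-m'|=\frac{|2m^2-m'^2|}{\sqrt2m+m'}>\frac1{4m}.$$
Hence, along the orbit, $B_j=0$ on $[1,4^j]$ and $B_j=\beta(t-4^j)$ on $[4^j,4^j+1]$.

Let $\mathcal W$ be the Cantor set of numbers $w=\sum_{j\ge1}w_j4^{-j}$ with $w_j\in\{0,1\}$. Take a smooth $1$-periodic function $\Gamma$ equal to $0$ on $[0,\frac1{12}]$ and to $1$ on $[\frac14,\frac13]$. Then $\Gamma(4^{j-1}w)=w_j$ on $\mathcal W$. Put
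$$f=\sum_{j\ge1}\epsilon(4^j)^{1/4}\,\Gamma(4^{j-1}w)\,B_j .$$
The $j$-th term has $C^q$ norm $O(4^{jq}\epsilon(4^j)^{1/4})$, which is summable for every $q$. So $f$ is smooth, and it extends smoothly from the torus to $v\in\mathbb R^4$.

Suppose that for every $w\in\mathcal W$ the solution is bounded and $y=O(\epsilon)$. Then $\ddot y$ is bounded. Taylor's formula with step $\sqrt{\epsilon(t)}$ gives $\|x\|=O(\sqrt\epsilon)$.

Let $\mathcal C_M$, $M=1,2,\dots$, be a compact exhaustion of the controller's domain. Let $\mathcal W_M$ consist of those $w\in\mathcal W$ whose solution stays in $\mathcal C_M$ and satisfies $\|x\|\le M\sqrt\epsilon$ for all $t$. The solution on $[1,4^j]$ depends only on $w_1,\dots,w_{j-1}$, so $\mathcal W_M$ is closed. These sets cover $\mathcal W$. By Baire's theorem, some $\mathcal W_M$ contains all $w$ with a certain finite string of leading digits.

For large $j$, choose two points of this $\mathcal W_M$ that differ only in the $j$-th digit. Their solutions coincide up to time $4^j$. On $[4^j,4^j+1]$ their plant states differ by at most $2M\epsilon(4^j)^{1/2}$. The controller is Lipschitz on $\mathcal C_M$, so by Gronwall's inequality their inputs differ there by at most $C\epsilon(4^j)^{1/2}$, with $C$ independent of $j$. Integrating the difference of the two plant equations over this interval gives
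$$\epsilon(4^j)^{1/4}\le C\epsilon(4^j)^{1/2},$$
which is false for large $j$. ∎

**Remark 5.** Theorem 3 applies to networks. Take its agent as agent 1, let the other agents be integrators, and let all costs equal $s^2$. The rest of the closed loop is then a locally Lipschitz controller for agent 1.

## V. Illustrative Examples

Two analytical examples show the added scope of Theorem 2. In both, the costs and the graph are arbitrary subject to Assumptions 1 and 2.

### A. Example 1

Consider pendulum-type agents on a rocking base,
$$\ddot y_i=-w_{i1}\sin(y_i+v_1)-w_{i2}\dot y_i+e^{w_{i3}}u_i,$$
where $v_1$ is a nonconstant sinusoid of unknown amplitude, frequency and phase, and $w_{i1}\neq0$. The steady-state input is $w_{i1}e^{-w_{i3}}\sin(s^\star+v_1)$. It is not a polynomial in $v$, so the theorems of [1], [7] do not apply. Theorem 2 gives exact optimal consensus for all parameter values.

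### B. Example 2

Consider masses in one-sided contact with a vibrating wall,
$$\ddot y_i=-w_{i1}\dot y_i^3-w_{i2}\Upsilon(y_i-v_1-v_3)+e^{w_{i3}}u_i .$$
Here $v_1,v_3$ are sinusoids of unknown frequencies, and $\Upsilon(z)=e^{-1/z}$ for $z>0$ and $\Upsilon(z)=0$ otherwise. Suppose that $w_{i2}\ne0$ and that $s^\star-v_1-v_3$ takes both signs.

Then $u_i^\star$ vanishes on a time interval without vanishing identically. By uniqueness of solutions, it satisfies no equation $u^{(q)}=\phi(u,\dots,u^{(q-1)})$ with locally Lipschitz $\phi$. So the immersion condition of [9] fails as well, while Theorem 2 still applies.

## VI. Conclusion

For agents of the form (1) with known smooth nonlinearities, Assumptions 1–3 suffice for global optimal output consensus by smooth, finite-dimensional, time-invariant state feedback with a prescribed initial state. The error decays faster than every power of $1/t$, and this is the best rate valid for the whole class. It remains to determine whether the same can be achieved from arbitrary controller states, with output feedback, or with a controller of practical size.

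## Appendix A: Proof of Lemma 3

Let $I_k=[T_k-k,T_k]$, which lies in $[T_k/2,T_k]$ for $k\ge4$. We first prove an estimate that does not involve $\varepsilon$.

*Claim. For each integer $q\ge1$ there is $C_q$ with the following property. Let $k\ge C_q$, $\|p\|,\|p'\|\le q$ and $0<a_*\le a_j\le1$. Suppose that for all $t_j\in I_k$,*
$$|\Delta_0(t_j)+a_j\Delta_\nabla(t_j)^{\mathrm T}\mathbf e_{l_j}|\le\delta .$$
*Then, on $[T_k,T_{k+2}]$,*
$$|\Delta_0|+a_*\|\Delta_\nabla\|\le C_q(\delta+T_k^{-q}). \tag{26}$$

Put $m=2n_v$. We can write $\Delta(t)=\mathcal D(\Omega t)$, where $\Omega\in\mathbb R^m$ lists the frequencies of $p$ and $p'$, and $\mathcal D$ is a smooth function on $\mathbb R^m/2\pi\mathbb Z^m$. The derivatives of $\mathcal D$ and $\Delta$ of each order are bounded uniformly over $\|p\|,\|p'\|\le q$. In Steps 1 and 2, constants depend only on $q$ and $H$, and $k$ is large in terms of $q$.

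**Step 1.** We interpolate inside $I_k$. Every subinterval of $I_k$ of length $\hbar=2(n+2)/T_k$ contains a sampling time of each type. Given $t\in I_k$ and a type, we can thus choose $q$ sampling times of that type in $I_k$, at least $\hbar$ apart and within $2q\hbar$ of $t$. For any smooth scalar function $F$, Lagrange interpolation at these nodes gives
$$|F(t)|\le C\max_{\text{nodes}}|F|+C\hbar^q\sup|F^{(q)}| .$$
With type $0$ and $F=\Delta_0$, this yields $|\Delta_0|\le C(\delta+T_k^{-q})$ on $I_k$. At nodes of type $l\ge1$ we have $a_*|\Delta_l|\le\delta+|\Delta_0|$. Taking $F=a_*\Delta_l$ proves the bound (26) on $I_k$.

**Step 2.** We extrapolate along an almost period. Put
$$L=T_{k+2}-T_k\le3\sqrt{k+2},\qquad q'=3mq,\qquad P=\big\lfloor(k/(q'L))^{1/m}\big\rfloor\ge ck^{1/(2m)} .$$
By Dirichlet's simultaneous approximation theorem, there is an integer $N_0\in[1,P^m]$ such that every entry of $N_0L\Omega/(2\pi)$ is within $1/P$ of an integer. Thus $\mathsf T=N_0L$ satisfies $L\le\mathsf T\le k/q'$, and $\Omega\mathsf T$ is congruent modulo $2\pi\mathbb Z^m$ to a vector $\Omega_0$ with $\|\Omega_0\|_\infty\le2\pi/P$.

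For $t\in[T_k,T_{k+2}]$ and $1\le j\le q'$, the point $t-j\mathsf T$ lies in $I_k$, and $\Delta(t-j\mathsf T)=\mathcal D(\Omega t-j\Omega_0)$. The standard bound on a finite difference of order $q'$ gives
$$\Big\|\sum_{j=0}^{q'}(-1)^j\binom{q'}j\Delta(t-j\mathsf T)\Big\|\le CP^{-q'}\le CT_k^{-q}.$$
Solving for the term $j=0$ and using Step 1 proves the claim.

**Step 3.** We choose $\varepsilon$. We may assume that $C_q$ is increasing and $C_q\ge q$. Let $q(t)$ be the largest $q$ with $C_q^2\le t$, or $0$ if there is none. Define
$$\varrho(t)=\min\{q(t)/6,\ \log t\},\qquad\varepsilon(t)=\exp\Big(-\int_1^t\varrho(t')\frac{dt'}{t'}\Big).$$
The function $\varrho$ is nondecreasing and unbounded, so $\varepsilon$ decays rapidly. Also $\varepsilon(t)\ge t^{-\varrho(t)}$ and $\varepsilon(t/2)\le2^{\varrho(t)}\varepsilon(t)$. These inequalities give (6) and $T_k^{-q(T_k)}\le\varepsilon_k^6$.

For large $k$ we have $q(T_k)\ge M$ and $C_{q(T_k)}\le k$. Apply the claim with $q=q(T_k)$, $a_j=\varepsilon(t_j)^4$, $a_*=\varepsilon_k^4$ and $\delta=\varepsilon_k^6$. It shows that (9) follows from
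$$|Y(t_j,p)-Y(t_j,p')|\le\varepsilon_k^6\qquad\text{for all }t_j\in I_k. \tag{27}$$

**Step 4.** We choose the $\gamma_j$. Draw them independently and uniformly from $[-1,1]^\ell$, and fix an integer $M$. On the ball $\|p\|\le M$, the functions $Y(t_j,\cdot)$ with $j\le k^3$ have Lipschitz constant at most $Ck^{3/2}$. Hence $D_k$ has Lipschitz constant at most $Ck^{9/2}$, for every draw. Take a net of this ball with mesh $k^{-5}\varepsilon_k^7$. It has at most $Ck^{10d}\varepsilon_k^{-14d}$ pairs of points.

Let $k$ be large, and suppose that some pair in the ball has $\|D_k(p)-D_k(p')\|_\infty\le4\varepsilon_k^7$ but violates (27). Then some pair in the net satisfies
$$\|D_k(p)-D_k(p')\|_\infty\le5\varepsilon_k^7,\qquad|Y(t_j,p)-Y(t_j,p')|\ge\tfrac12\varepsilon_k^6\ \text{ for some }t_j\in I_k .$$
The second condition is not random. For a pair that satisfies it, fix one such $j$ and condition on all vectors other than $\gamma_j$. The weight of this sample in (8) is at least $e^{-1}$. So the first condition confines each entry of $\gamma_j$ to an interval of length at most $20e\,\varepsilon_k$.

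The probability of a violation at index $k$ is therefore at most
$$Ck^{10d}\varepsilon_k^{\ell-14d}=Ck^{10d}\varepsilon_k ,$$
which is summable. By the Borel–Cantelli lemma, almost surely each integer $M$ has only finitely many such indices $k$. Any draw with this property proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We work on the maximal interval of existence.

First consider the banks. Let $k\ge2$ and $\iota\equiv k\pmod2$. For $-\frac14\le\tau-k\le\frac14$, the term with $\Sigma$ in (15) is absent. During this phase the previous content of the bank is multiplied by a positive factor that is at most
$$\exp\Big(\tfrac32\sqrt{k+\tfrac14}-\tfrac92\sqrt{k-\tfrac14}\Big)\le e^{-\sqrt k}\le\tfrac12 .$$
The load arrives while $\mu=0$, and is afterwards multiplied by exactly $e^{\Lambda_k}$. For the rest of the period, $\dot Q^\iota=\nu\Sigma(Q^\iota)$, which preserves the norm and the alarm entry.

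Since $\|L_k\|\le2R(\kappa)$ and $R(\kappa)$ is nondecreasing, induction over the periods gives $\|Q^\iota\|\le4R(\kappa)$ at all times. The alarm entry is nonnegative, because it obeys a scalar linear equation with nonnegative input. This gives (18). From (14) and $\kappa\le2t$ we obtain
$$\|\tilde Q_k\|\lesssim e^{-\sqrt k},\qquad\|\hat H\|\le C(1+\kappa)\le CK,\qquad\|\hat H\|+\|\dot{\hat H}\|\lesssim1 .$$

Second, we bound $x$. Put $X^0=X-\dot\vartheta\,\mathbf e_{n+1}$. By (5) and (10),
$$\dot\vartheta=b\big(u-G(X^0,\Phi_tp^\star)\big),\qquad X^0=J+O(\|\bar x\|+\varsigma), \tag{28}$$
and $\|\bar x(t)\|\le C(1+\sup_{[1,t]}|\vartheta|)$.

Take $M>|\vartheta(1)|$ large, and suppose that $|\vartheta|$ reaches $M$ for a first time. At that time $\|X^0\|\le CM\le M^2$, $\|\Phi_tp^\star\|\le M$, and $|\hat H_0+\hat H_\nabla^{\mathrm T}J|\le CK\le KM$. The choice of $\rho$ then gives $\vartheta\dot\vartheta<0$, a contradiction. So $x$ is bounded.

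On finite intervals, $\kappa$, $g$, $V$, $Q^\iota$ and, by (21), $\bar Z$ are bounded as well. The solution is therefore global. This proves i) and ii).

Last, we prove iii). Along the solution, $b$ is bounded and $b\ge\underline b>0$. Expanding $G$ in (28) gives
$$\dot\vartheta=b(-K\vartheta+\Xi),\qquad|\Xi|\le C(\Psi+\|\bar x\|+\varsigma). \tag{29}$$
Let $P_0M_0+M_0^{\mathrm T}P_0=-I$ and $W=z^{\mathrm T}P_0z+\vartheta^2$. By (10), (29) and Young's inequality, there is $K_0\ge6/\underline b$ such that, for $K\ge K_0$,
$$\begin{aligned}
\dot W&\le-\|z\|^2-2\underline bK\vartheta^2+C\|z\|(|\vartheta|+\varsigma)+C|\vartheta|(\Psi+|\vartheta|+\varsigma)\\
&\le-cW+C\varsigma^2+C\Psi^2/K .
\end{aligned}$$
Integration over $[t/2,t]$ proves (19) whenever $t\ge2$ and $K(t/2)\ge K_0$.

Moreover,
$$\frac d{dt}(K\vartheta)=-\Big(bK-\frac{\dot K}K\Big)K\vartheta+bK\Xi,\qquad bK-\frac{\dot K}K\ge\frac{bK}2\quad(K\ge K_0).$$
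Variation of constants gives
$$|K\vartheta|(t)\le CK(t/2)e^{-\underline bK(t/2)t/4}+2\sup_{[t/2,t]}|\Xi|\le Ce^{-ct}+2\sup_{[t/2,t]}|\Xi| .$$
If $t\ge4$ and $K(t/4)\ge K_0$, then (19) holds at every point of $[t/2,t]$. So the last supremum is at most $Ce^{-ct}+C\sup_{[t/4,t]}\Psi$. By (29) and (10), a bound of the same form holds for $|\dot\vartheta|$ and $|\dot{\bar x}_n|$. This proves (20). ∎
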